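\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dH}{d_{\mathrm{Haus}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\hL}{\widehat{L}}

\title{Curved DBSCAN: Optimal accuracy per density query in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DBSCAN++ estimates a $\beta$-regular density level-set in $\R^D$ from $n$ samples and $m$ density queries, with Hausdorff error $\widetilde O(n^{-1/(2\beta+D)}+m^{-1/D})$. Later work reached the first term in near-linear time. We give a procedure that runs in $O(n)$ time and is told neither $\beta$ nor the regularity constants. Under the same assumptions, its error is $O((\log n/n)^{1/(2\beta+D)}+m^{-1/D})$. Whenever the level-set has a $C^\gamma$ boundary, for an unknown $\gamma>1$ up to a prescribed order, the same procedure improves both terms polynomially, to $O((\log n/n)^{\gamma/((2\beta+1)\gamma+D-1)}+m^{-\gamma/(D-1)})$. The density need not be differentiable, and the level-set may have any topology. We prove matching lower bounds for all four terms. This determines the trade-off between queries and accuracy up to constant factors.
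\end{abstract}

\section{Introduction}

Density-based clustering, of which DBSCAN \citep{ester} is the best-known example, looks for the connected components of a level-set $L=\{f\ge\lambda\}$ of the sampling density $f$. Its basic operation is a \emph{density query}: does a given region contain at least a given number of samples? DBSCAN asks one such query for every sample.

\citet{jang} showed that fewer queries suffice. Suppose that, outside $L$, the gap $\lambda-f$ is comparable to the $\beta$th power of the distance to $L$. Their procedure, DBSCAN++, asks $m$ queries. With the best tuning, their main theorem bounds its Hausdorff error by
\begin{equation}\label{eq:old}
\widetilde O\big(n^{-1/(2\beta+D)}+m^{-1/D}\big).
\end{equation}
The first term is reached in time $O(n^{1+D/(2\beta+D)})$, which \citet{emz} reduced to $\widetilde O(n)$. Both results need a tuning that depends on $\beta$ and on constants of $f$. Both also give the same rate for a ball as for an arbitrary compact set.

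We present Curved DBSCAN, which asks at most $m$ queries, runs in time $O(n)$, and tunes itself. Under the assumptions of \citet{jang}, its error is at most a constant times
\[
\psi(n,m):=\Big(\frac{\log n}{n}\Big)^{\frac1{2\beta+D}}+m^{-\frac1D}.
\]
If $\partial L$ is of class $C^\gamma$ with $\gamma>1$, the error of the same output is at most a constant times
\[
\psi_\gamma(n,m):=\Big(\frac{\log n}{n}\Big)^{\frac{\gamma}{(2\beta+1)\gamma+D-1}}+m^{-\frac{\gamma}{D-1}}.
\]
The user fixes only the largest order of smoothness to be exploited. The procedure is not told $\gamma$, or whether the boundary is smooth at all. We show that neither bound can be improved by any procedure that asks $m$ density queries. For example, let $D=3$, $\beta=1$, $\gamma=2$, and ignore logarithms. Then \eqref{eq:old} gives error $n^{-1/5}$ from $n^{3/5}$ queries, and we obtain error $n^{-1/4}$ from $n^{1/4}$ queries.

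The gain comes from querying thin cells that bend with the current estimate of the boundary. Such a cell holds many samples and still locates the boundary precisely. Its correct thickness depends on $\gamma$, and a separate search at each location would cost a logarithmic factor. We instead carry the thickness from one location to the next and double it only after a failure. The amortized number of queries per location is then constant.

The contribution is theoretical, and we report no experiments. The dimension is fixed throughout, and our constants grow at least exponentially with it.

\section{Related Works}

\citet{jiang} proved the rate $\widetilde O(n^{-1/(2\beta+D)})$ for DBSCAN. DBSCAN++ retains it by subsampling the query points. \citet{emz} retain it in near-linear time by counting on a grid, and their running time, unlike ours, is polynomial in $D$. \citet{shin} give a dynamic version, and \citet{sng} subsample edges instead of points. None of these guarantees improves on the exponents in \eqref{eq:old}.

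The exponents of $n$ in $\psi$ and $\psi_\gamma$ are due to \citet{tsybakov}. He treats star-shaped level-sets with known $\beta$ and $\gamma$, by maximizing local excess masses over piecewise polynomials. \citet{singh} allow general topology, provided the level-set is nowhere thin and the density is regular on both sides of the boundary. Their histogram attains the first term of $\psi$ when the parameters are known, and loses a slowly diverging factor when they are not. They leave higher boundary smoothness and spatial adaptation as open directions. Theorem~\ref{thm:main} and Remark~\ref{rem:local} address these in the setting of \citet{jang}. Faster rates are also known when $f$ itself is smooth, see \citet{rcs}. We do not assume this.

Several of our ingredients have precedents. Counting on a grid is as in \citet{singh} and \citet{emz}. \citet{jiang} estimates $\beta$ from a ratio of logarithms, and our calibration sharpens that idea. Locating a boundary by line searches and interpolating the results is due to \citet{castro}, in active learning. \citet{locatelli} made that strategy adaptive, up to logarithmic factors, when the boundary is a single graph in known coordinates with a known H\"older constant. We borrow their coarse-to-fine organization. We also borrow their form of the method of \citet{lepski}, in which a label is never overwritten. Describing a smooth function with a constant number of bits per cell goes back to \citet{kt}. Our lower bounds combine their counting argument with perturbations like those of \citet{tsybakov}.

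What is new is the sharp joint rate in $n$ and $m$, and its attainment in linear time by one procedure that knows neither $\beta$, $\gamma$, the associated constants, nor the shape of $L$.

\section{Algorithm}

Let $X$ consist of $n$ i.i.d.\ samples from a density $f$ on $\R^D$, $D\ge2$. We rescale so that $f$ is supported in $[0,1]^D$.\footnote{If no bounding cube is known, use the smallest cube $[-2^j,2^j]^D$, $j\ge0$, that contains $X$. Except with probability $e^{-cn}$, it is the smallest such cube that contains the support.} The inputs are $X$, the level $\lambda>0$, a budget $m\le n$, and a fixed integer degree $k\ge1$.

We write $d(x,A)=\inf_{x'\in A}|x-x'|$ and $B(A,r)=\{x\in\R^D:d(x,A)\le r\}$. A dyadic number is a power of $1/2$. Dyadic cubes are the half-open cells of the corresponding lattices.

\begin{definition}
A \emph{density query} names a region $E$ and a threshold, and learns whether $|X\cap E|$ reaches the threshold. If $E$ has volume $v>0$, its true and empirical \emph{deficits} are
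\[
\Delta(E):=\Big(\lambda-\frac1v\int_Ef\Big)_+,\qquad
\widehat\Delta(E):=\Big(\lambda-\frac{|X\cap E|}{nv}\Big)_+ .
\]
For $\tau\ge0$, the region is \emph{$\tau$-core} if $\widehat\Delta(E)\le\tau$.
\end{definition}

One query decides whether $E$ is $\tau$-core. The core-point test of DBSCAN++ is the case in which $E$ is a ball. The noise level of a deficit is
\[
\sigma(v):=C_0\sqrt{\lambda\log n/(nv)},
\]
where $C_0=C_0(D,k)$ is given in Lemma~\ref{lem:vc}.

Algorithm~\ref{alg:main} gives the procedure, and the next three subsections define its steps. If a quantity is undefined or the total budget would be exceeded, it returns the empty set. This does not happen on the event that we analyze.

\begin{algorithm}[H]
\caption{Curved DBSCAN}\label{alg:main}
\begin{algorithmic}
\STATE {\bf Inputs:} $X$, $\lambda$, $m$, $k$.
\STATE Compute $b$ and $K$ (Section~\ref{sec:cal}).
\STATE Compute the core cubes, the radius $h$ and the sets $L^-\subseteq L^+$ (Section~\ref{sec:core}).
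\STATE $\hL\gets L^+$ minus the points of $L^+\setminus L^-$ that are removed in Section~\ref{sec:ref}.
\STATE $G\gets$ the graph that joins core cubes at distance at most $h$.
\STATE {\bf return} $\hL$, split into clusters by the connected components of $G$.
\end{algorithmic}
\end{algorithm}

\subsection{Calibration}\label{sec:cal}

This step regresses the logarithm of the deficit on the logarithm of the distance to a pilot estimate of $L$. Let $\eta$ be the smallest dyadic number with $\eta\ge m^{-1/(4D)}$. For each dyadic cube $Q\subseteq[0,1)^D$ of side $\eta$, use binary search to find a number $\widetilde\Delta(Q)$ within $\eta$ of $\widehat\Delta(Q)$.

Given $t\in(0,1)$, let $\tilde\rho(Q)$ be the distance, capped at $1$, from the center of $Q$ to the nearest center of a cube with $\widetilde\Delta\le t$. Let $\mathrm{Fit}(t)$ return a minimizer $b$, and the minimum value $\hat\kappa$, of
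\[
b\longmapsto\max_{Q:\ \widetilde\Delta(Q)\ge\sqrt t}\big|\log\widetilde\Delta(Q)-b\log\tilde\rho(Q)\big| .
\]
Let $b_1$ be the minimizer returned by $\mathrm{Fit}(1/\log m)$. Then set $t:=\eta^{\min(b_1,1)/2}$, $(b,\hat\kappa):=\mathrm{Fit}(t)$, and
\begin{equation}\label{eq:K}
K:=\max(1,1/\lambda)\,\exp\Big\{(\hat\kappa+1)\Big(1+\frac{8b(2k+3)\log m}{\log(1/t)}\Big)\Big\}.
\end{equation}

\subsection{Core Cubes}\label{sec:core}

Let $\varepsilon$ be the smallest dyadic number with $\varepsilon^{-D}\le m/4$ and $\sigma(\varepsilon^D)\le\varepsilon^b$. Put
\[
h:=2(4K^2)^{1/b}\sqrt D\,\varepsilon .
\]
A dyadic cube of side $\varepsilon$ has diameter at most $h/2$. Call it \emph{core} if it lies in $[0,1)^D$ and is $2K(\sqrt D\varepsilon)^b$-core. Call it \emph{deep} if every dyadic cube of side $\varepsilon$ at distance at most $4h$ from it is core.

Let $L^+$ be the union of the core cubes. Let $L^-$ be the union of the deep cubes and of those core cubes that are farther than $15h$ from every deep cube. Cubes of the second kind protect the thin parts of $L$ from the next step.

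\subsection{Boundary Refinement}\label{sec:ref}

Let $R$ be the smallest dyadic number with $R\ge\varepsilon^{1/(2k+2)}$. A \emph{chart} is a dyadic cube of side $R$ that meets $L^+\setminus L^-$. Let $N$ be the number of charts. If $N>R^{1/2-D}$, nothing is removed. Otherwise each chart is processed by Algorithm~\ref{alg:chart}, with its own budget of $m/(2N)$ queries. Within a chart, points are written as $(u,y)\in\R^{D-1}\times\R$.

Let $\mathcal P$ be the polynomials in $u$ of degree at most $k$ in each variable. For a cube $U\subset\R^{D-1}$ of side $w$, let the \emph{nodes} $u_j$ be the centers of its $(k+1)^{D-1}$ congruent subcubes. Any values at the nodes have a unique interpolant in $\mathcal P$. Write $\|\cdot\|_U$ for the supremum norm on $U$. By scaling and the equivalence of norms on $\mathcal P$, there is $\Lambda=\Lambda(D,k)\ge1$ such that
\begin{equation}\label{eq:poly}
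\|p\|_U\le\Lambda\max_j|p(u_j)|,\qquad |p(u)-p(u')|\le\Lambda\|p\|_U\,|u-u'|_\infty/w
\end{equation}
for all $p\in\mathcal P$ and $u,u'\in U$. Define
\[
J:=\lceil 9\cdot2^{2k+3}\Lambda^2\rceil,\qquad\theta:=1/J,\qquad
\tau(H):=\frac1{3K}\Big(\frac{\theta H}{5\sqrt D}\Big)^b .
\]

\begin{definition}[Probe]
Let $q\in\mathcal P$ and $H>0$. Let $V_j\subset U$ be the cube of side $\theta w$ centered at $u_j$. The operation $\mathrm{Probe}(U,q,H)$ asks which of the cells
\[
E_{j,i}:=\{(u,y):u\in V_j,\ i\theta H\le y-q(u)<(i+1)\theta H\},\qquad -J\le i\le J,
\]
are $\tau(H)$-core. It \emph{succeeds} if, for every $j$, the cell $E_{j,-J}$ is core and $E_{j,J}$ is not. In that case, let $i_j$ be the largest $i$ for which $E_{j,i}$ is core. The probe returns the $q'\in\mathcal P$ with $q'(u_j)=q(u_j)+i_j\theta H$ for all $j$.
\end{definition}

A probe asks $O(1)$ queries, about cells of volume $\theta^Dw^{D-1}H$. Let $S_w$ solve $\sigma(\theta^Dw^{D-1}S_w)=\tau(S_w)$, and put
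\[
H_w:=\max\big\{S_w,\ 5DR\,(w/2R)^{2k+2}\big\}.
\]
Since $S_w$ decreases in $w$, we have $H_{2w}\le2^{2k+2}H_w$.

\begin{algorithm}[H]
\caption{Refinement of a chart $W$}\label{alg:chart}
\begin{algorithmic}
\STATE Pick $a\in W\cap(L^+\setminus L^-)$, and let $\mathcal A:=\{\pm e_1,\dots,\pm e_D\}$ be the signed coordinate vectors.
\STATE Find $e\in\mathcal A$ with $a+R(2e+e')\notin L^+$ for all $e'\in\mathcal A$. If there is none, stop.
\STATE Let $y:=\langle x-a,e\rangle$, and let $u$ be the other $D-1$ coordinates of $x$.
\STATE Let $U_W$ be the projection of $W$ to the $u$ coordinates, and set $q_{2R}:=0$.
\FOR{rounds $w=R,R/2,R/4,\dots$}
\STATE $H\gets H_w$.
\FOR{each dyadic cube $U\subseteq U_W$ of side $w$}
\STATE While $\mathrm{Probe}(U,q_{2w}|_U,H)$ fails, set $H\gets2H$. \quad($H$ is not reset between cubes.)
\STATE $q_w|_U\gets$ the polynomial returned by the successful probe.
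\ENDFOR
\ENDFOR
\STATE {\bf Stopping rule:} if the next probe would have $H>30DR$ or exceed the chart's budget, stop and discard the unfinished round.
\end{algorithmic}
\end{algorithm}

A point $(u,y)\in W\cap(L^+\setminus L^-)$ is \emph{decided} by the smallest completed round $w$ for which $|y-q_w(u)|>H_w$. It is removed if such a round exists and $y>q_w(u)$ in that round.

\subsection{Time Complexity}\label{sec:time}

We count operations on real numbers, including floors, logarithms and powers. We work on the event of Lemma~\ref{lem:vc}, with $m$ large. By \eqref{eq:scales} below, $h=O(\varepsilon)$ and $m^{-1/(4D)}\le R\le m^{-c}$ for a constant $c>0$. No smoothness is used here.

Calibration involves at most $m^{1/4}$ cubes, and asks $O(m^{1/4}\log m)\le m/4$ queries. Counting the samples in all of them takes time $O(n)$. Each fit is a linear program in two variables, which brute force solves in time $O(m^{3/4})$. Finding the core cubes takes at most $m/4$ queries. Since $h=O(\varepsilon)$, the sets $L^\pm$, the charts and the components of $G$ are found in time $O(n+m)$. Refinement asks at most $m/2$ queries, so the total is at most $m$.

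A completed round asks at least $(R/w)^{D-1}$ queries. Hence every probe has
\begin{equation}\label{eq:range}
w\ge R/(2m),\qquad 5DR\,(4m)^{-2k-2}\le H\le30DR .
\end{equation}
So a chart has $O(\log m)$ rounds, and each round has $O(\log m)$ failed probes in total.

By \eqref{eq:poly}, a round changes $q$ by $O(R)$. All the cells of a chart therefore lie in a column of $O(\log m)$ dyadic cubes of side $R$. By Lemma~\ref{lem:vc}, this column holds $O(nR^D\log m)$ samples. In each round we distribute these samples among the cubes $U$, and each sample is then read by $O(\log m)$ probes. Refinement thus takes time
\[
O(n+m+NnR^D\log^3m)=O(n+nR^{1/2}\log^3m)=O(n).
\]
Membership in $\hL$ can be tested in time $O(\log m)$ inside a processed chart and $O(1)$ elsewhere. So labeling all the samples also takes time $O(n)$.

\section{Theoretical Analysis}

This section bounds the error of Algorithm~\ref{alg:main} and shows that the bounds are optimal. The target is the level-set $L:=\{x:f(x)\ge\lambda\}$, which we assume to be nonempty.

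\subsection{Regularity Assumptions}

The first two assumptions are those of \citet{jang}, and they are in force throughout.

\begin{assumption}\label{a1}
The density $f$ is continuous on $\R^D$ and compactly supported.
\end{assumption}

\begin{assumption}[$\beta$-regularity]\label{a2}
For some $\beta,\check C,\hat C,r_c>0$, every $x$ with $0<d(x,L)\le r_c$ satisfies
$\check C\,d(x,L)^\beta\le\lambda-f(x)\le\hat C\,d(x,L)^\beta$.
\end{assumption}

These allow $f$ to equal $\lambda$ on large parts of $L$, and they allow $L$ to have isolated points or a fractal boundary. Put $\rho(x):=\min\{1,d(x,L)\}$. By Assumption~\ref{a2} near $L$, and by compactness away from $L$,
\begin{equation}\label{eq:kappa}
\kappa:=\sup_{x\in[0,1]^D\setminus L}\big|\log(\lambda-f(x))-\beta\log\rho(x)\big|<\infty .
\end{equation}

The third assumption is needed only for the faster rate. The norm $\|\cdot\|_{C^\gamma}$ bounds the derivatives of orders $0$ to $\lceil\gamma\rceil-1$, and the H\"older constant of the highest ones with exponent $\gamma-\lceil\gamma\rceil+1$.

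\begin{assumption}[$C^\gamma$ boundary]\label{a3}
For some $\gamma\in(1,k+1]$ and $M_0>0$, we have $L=\{\phi\le0\}$, where $\|\phi\|_{C^\gamma(\R^D)}\le M_0$ and $|\nabla\phi|\ge1/M_0$ on $\{\phi=0\}$.
\end{assumption}

\subsection{Hyperparameter Settings}

The hyperparameters are computed from the data, so we must show that they come out right. The regions queried also depend on the data, so we begin with a uniform deviation bound.

Let $\mathcal E$ be the family of intersections of $2D$ sets of the form $\{p\ge0\}$ or $\{p>0\}$, where $p$ is a polynomial on $\R^D$ of degree at most $k$ in each variable. Every region that we query is in $\mathcal E$. Let $P$ and $P_n$ be the true and empirical measures.

\begin{lemma}\label{lem:vc}
There is $C_0=C_0(D,k)$ such that, for $n\ge2$ and with probability at least $1-1/(2n)$, every $E\in\mathcal E$ of volume $v\in(0,\infty)$ satisfies
\[
|\widehat\Delta(E)-\Delta(E)|\le\sigma(v),\qquad P_n(E)\le2P(E)+C_0^2\log n/n .
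\]
\end{lemma}

\begin{proof}
We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem 5.1]{bbl}. Let $\mathbb S$ be the shatter function of $\mathcal E$, and let $\alpha:=2\sqrt{(\log\mathbb S(2n)+\log(8/\delta))/n}$. They state that, with probability at least $1-\delta$, both $P-P_n\le\alpha\sqrt P$ and $P_n-P\le\alpha\sqrt{P_n}$ hold on $\mathcal E$.

The positivity sets of a vector space of functions have VC dimension at most the dimension of the space. By Sauer's lemma, $\mathbb S(2n)$ is therefore at most polynomial in $n$. With $\delta=1/(2n)$, we get $\alpha\le\frac12C_0\sqrt{\log n/n}$ for a suitable $C_0(D,k)$.

The two inequalities imply $|\sqrt{P(E)}-\sqrt{P_n(E)}|\le\alpha$, which gives the second claim. For the first,
\[
v\,|\widehat\Delta(E)-\Delta(E)|=|\min(P_n(E),\lambda v)-\min(P(E),\lambda v)|\le2\alpha\sqrt{\lambda v}.\qedhere
\]
\end{proof}

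All the upper bounds are deterministic on this event. Implicit constants may depend on $f,\lambda,D,k$, and on $\gamma,M_0$ under Assumption~\ref{a3}. Limits are taken as $m\to\infty$, uniformly over $n\ge m$ and over samples in the event. We always take $m$ sufficiently large.

\begin{lemma}[Calibration]\label{lem:cal}
We have $|b-\beta|=O(1/\log m)$ and $1\le K=O(1)$. Moreover, for every $r\in[m^{-2k-3},1]$,
\begin{align}
d(x,L)\ge r&\ \Longrightarrow\ f(x)\le\lambda-r^b/K,\label{eq:far}\\
d(x,L)\le r,\ x\in[0,1]^D&\ \Longrightarrow\ f(x)\ge\lambda-Kr^b.\label{eq:near}
\end{align}
\end{lemma}

\begin{proof}
Since $\eta^{D+2}\ge n^{-3/4}$, we have $\sigma(\eta^D)\le\eta$. So $|\widetilde\Delta(Q)-\Delta(Q)|\le2\eta$ for all $Q$. We first analyze $\mathrm{Fit}(t)$ for any $t$ such that
\begin{equation}\label{eq:t}
t\to0,\qquad\eta^{\min(\beta,1)}=o(t).
\end{equation}

A cube that meets $L$ has $\Delta\le e^\kappa(\sqrt D\eta)^\beta=o(t)$, and hence $\widetilde\Delta\le t$. A cube with $\widetilde\Delta\le t$ has $\Delta\le2t$, so it contains a point with $\rho\le(2e^\kappa t)^{1/\beta}$. As $\eta=o(t^{1/\beta})$, it follows that
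\begin{equation}\label{eq:rho}
|\tilde\rho(Q)-\rho(x)|=O(t^{1/\beta})\qquad\text{for every $Q$ and every $x\in Q$.}
\end{equation}

Suppose $\widetilde\Delta(Q)\ge\sqrt t$. Then $\widetilde\Delta(Q)=(1+o(1))\Delta(Q)$, and some point of $Q$ has $\rho\ge ct^{1/(2\beta)}$. By \eqref{eq:rho}, $\rho=(1+o(1))\tilde\rho(Q)$ throughout $Q$. Averaging the bounds $e^{-\kappa}\rho^\beta\le\lambda-f\le e^\kappa\rho^\beta$ over $Q$ gives
\[
|\log\widetilde\Delta(Q)-\beta\log\tilde\rho(Q)|\le\kappa+o(1).
\]
Hence $\hat\kappa\le\kappa+o(1)$, and every such cube satisfies $|b-\beta|\,|\log\tilde\rho(Q)|\le2\kappa+o(1)$.

Since $f(0)=0$, a segment from $L$ to the origin contains a point with $\rho=t^{1/(4\beta)}$. Its cube has $\widetilde\Delta\ge ct^{1/4}\ge\sqrt t$. Therefore
\begin{equation}\label{eq:b}
|b-\beta|\le\frac{8\beta\kappa+o(1)}{\log(1/t)}\longrightarrow0 .
\end{equation}
Now fix $x\in[0,1)^D\setminus L$. Its cube has $\widetilde\Delta\to\lambda-f(x)>0$ and $\tilde\rho\to\rho(x)$. So $\liminf\hat\kappa\ge|\log(\lambda-f(x))-\beta\log\rho(x)|$. Taking the supremum over $x$ shows that $\hat\kappa\to\kappa$.

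The choice $t=1/\log m$ satisfies \eqref{eq:t}, so $b_1\to\beta$. The second choice of $t$ then satisfies \eqref{eq:t} too, and has $\log(1/t)\asymp\log m$. This proves the bounds on $b$ and $K$.

Finally, $\kappa\le\hat\kappa+1$, and \eqref{eq:b} gives $|b-\beta|\le8b(\hat\kappa+1)/\log(1/t)$. By \eqref{eq:K}, $e^\kappa r^{-|b-\beta|}\le K$ for $r\in[m^{-2k-3},1]$. Together with \eqref{eq:kappa}, this gives both implications for $x\in[0,1]^D$. Outside the unit cube, \eqref{eq:far} holds because $f=0$ and $K\ge1/\lambda$.
\end{proof}

We record two consequences. First, the definitions of $\varepsilon$, $h$ and $R$ now give
\begin{equation}\label{eq:scales}
h\asymp\varepsilon\asymp\Big(\frac{\log n}n\Big)^{\frac1{2b+D}}+m^{-\frac1D},\qquad m^{-\frac1{4D}}\le R\le m^{-c},\qquad h=o(R).
\end{equation}
Second, $b$ may be replaced by $\beta$ in our rates. For fixed $c_1,c_2,c_3>0$,
\begin{equation}\label{eq:swap}
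(\log n/n)^{1/(c_1b+c_2)}=O\big((\log n/n)^{1/(c_1\beta+c_2)}+m^{-c_3}\big).
\end{equation}
Indeed, call the left side $x$. If $x\ge m^{-c_3}$, then $x^{c_1\beta+c_2}=x^{c_1(\beta-b)}\log n/n=O(\log n/n)$.

\subsection{Level-set estimation result}

\begin{definition}[Hausdorff distance]
$\dH(A,A'):=\inf\{r:A\subseteq B(A',r)\text{ and }A'\subseteq B(A,r)\}$.
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1} and~\ref{a2} hold. There are $C$ and $m_0$, independent of $n$ and $m$, such that for all $m_0\le m\le n$ the following holds with probability at least $1-1/n$. Algorithm~\ref{alg:main} asks at most $m$ density queries and runs in time $Cn$. Its output satisfies:
\begin{enumerate}
\item[(a)] With no further assumption,
\[
\dH(\hL,L)\le C\bigg(\Big(\frac{\log n}{n}\Big)^{\frac1{2\beta+D}}+m^{-\frac1D}\bigg).
\]
\item[(b)] If Assumption~\ref{a3} also holds, then
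\[
\dH(\hL,L)\le C\bigg(\Big(\frac{\log n}{n}\Big)^{\frac{\gamma}{(2\beta+1)\gamma+D-1}}+m^{-\frac\gamma{D-1}}\bigg),
\]
and the symmetric difference $\hL\triangle L$ lies within the same distance of $\partial L$.
\end{enumerate}
\end{theorem}

\begin{proof}
The queries and the time were bounded in Section~\ref{sec:time}.

\medskip\noindent\emph{Step 1: proof of (a).}
Put $\tau_0:=K(\sqrt D\varepsilon)^b$, so that $\sigma(\varepsilon^D)\le\tau_0$. By \eqref{eq:near}, a cube of side $\varepsilon$ that meets $L$ has $\Delta\le\tau_0$, so it is core. By \eqref{eq:far}, a cube at distance at least $h/2$ from $L$ has $\Delta\ge(h/2)^b/K=4\tau_0$, so it is not core. With the definitions of $L^-$ and $\hL$, this gives
\begin{equation}\label{eq:sand}
L\subseteq L^+\subseteq B(L,h),\qquad L^-\subseteq\hL\subseteq L^+\subseteq B(L^-,16h).
\end{equation}
Thus $\dH(\hL,L)\le16h$, whatever the refinement does. Now (a) follows from \eqref{eq:scales} and \eqref{eq:swap}.

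A point of $L^+\setminus L^-$ lies in a core cube that is not deep. It is within $h$ of $L$, and within $5h$ of a point outside $L^+$. Hence
\begin{equation}\label{eq:und}
L^+\setminus L^-\subseteq B(\partial L,5h).
\end{equation}

\medskip\noindent\emph{Step 2: under Assumption~\ref{a3}, $L^-\subseteq L$.}
Let $s$ be the signed distance to $\partial L$, negative inside $L$, and let $\nu=\nabla\phi/|\nabla\phi|$ be the outer normal. Since $\nabla\phi$ is uniformly continuous and is bounded away from zero on $\partial L$,
\begin{equation}\label{eq:flat}
s(z+v)=\langle\nu(z),v\rangle+o(|v|)\qquad\text{as $v\to0$, uniformly in $z\in\partial L$.}
\end{equation}

A cube that contains a point with $s\le-5h$ is deep, because every cube within $4h$ of it meets $L$. Let $x\in L^+$ have $s(x)>-5h$, and let $z$ be a nearest point of $\partial L$. Then $z-10h\nu(z)$ has $s\le-5h$ and is within $15h$ of $x$. So every core cube is within $15h$ of a deep cube, and $L^-$ consists of deep cubes only.

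Suppose a deep cube contains a point $x\notin L$. A nearest $z\in\partial L$ is within $h$ of $x$. The point $z+3h\nu(z)$ is within $4h$ of $x$. It has $s>h$, so it is not in $L^+$. This contradicts deepness, so $L^-\subseteq L$. It follows that $\hL\triangle L\subseteq L^+\setminus L^-$.

\medskip\noindent\emph{Step 3: in each chart, the boundary is a graph.}
By \eqref{eq:und}, every chart lies within $O(R)$ of the compact $C^1$ hypersurface $\partial L$. Comparing volumes gives $N=O(R^{1-D})$, so refinement is not skipped.

Fix a chart $W$, and take $z\in\partial L$ within $5h=o(R)$ of its point $a$. Write $\nu=\nu(z)$. By \eqref{eq:flat}, for each $e\in\mathcal A$,
\[
\min_{e'\in\mathcal A}s\big(a+R(2e+e')\big)=R\big(2\langle\nu,e\rangle-|\nu|_\infty+o(1)\big).
\]
Note that $|\nu|_\infty\ge1/\sqrt D$. By \eqref{eq:sand}, a direction $e$ passes the test in Algorithm~\ref{alg:chart} if this minimum exceeds $h$, and only if it is positive. So the maximizer of $\langle\nu,e\rangle$ passes, and any direction that passes has $\langle\nu,e\rangle\ge1/(3\sqrt D)$.

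By the implicit function theorem, $L$ coincides with $\{y\le g(u)\}$ in a ball around $z$. The radius of the ball and the $C^\gamma$ norm of $g$ are controlled by $D,\gamma,M_0$ alone. The slope of $g$ at $z$ is below $3\sqrt D$, so after shrinking the radius we may take $g$ to be $4\sqrt D$-Lipschitz. Then $y-g(u)$ is a $5\sqrt D$-Lipschitz function of $(u,y)$. Since $R\to0$, we obtain three facts.
\begin{enumerate}
\item[(G1)] $\|g\|_{U_W}\le5h+4\sqrt D(\sqrt DR+5h)\le5DR$.
\item[(G2)] Let $x=(u,y)$ with $u\in U_W$ and $|y|\le100DR$. Then $x\in L$ if and only if $y\le g(u)$. Also $d(x,L)\ge(y-g(u))/(5\sqrt D)$.
\item[(G3)] There is a constant $M$ such that, for every cube $U\subseteq U_W$ of side $w$, some $p\in\mathcal P$ has $\|g-p\|_U\le Mw^\gamma$. One can take a Taylor polynomial of $g$.
\end{enumerate}

\medskip\noindent\emph{Step 4: one probe.}
Consider a call $\mathrm{Probe}(U,q,H)$ in round $w$, and suppose $\|g-q\|_U\le\xi\le31DR$. We claim that
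\begin{align}
&\text{if it fails, then }H\le2\xi;\label{eq:fail}\\
&\text{if it succeeds, then }\|g-q'\|_U\le3\Lambda Mw^\gamma+\Lambda^2\theta\xi+2\Lambda\theta H.\label{eq:succ}
\end{align}
Its cells satisfy $|y|\le5DR+\xi+2H\le96DR$, so (G2) applies to them. Since $H\ge S_w$, their deficits are estimated to within $\tau(H)$.

A cell on which $y\le g(u)$ has $\Delta=0$, so it is core. A cell on which $y\ge g(u)+\theta H$ is at distance at least $\theta H/(5\sqrt D)$ from $L$. This number lies in $[m^{-2k-3},1]$, by \eqref{eq:range} and \eqref{eq:scales}. So \eqref{eq:far} gives $\Delta\ge3\tau(H)$, and the cell is not core. In contrapositive form:
\begin{equation}\label{eq:cells}
\begin{gathered}
\text{every non-core cell has a point with $y>g(u)$;}\\
\text{every core cell has a point with $y<g(u)+\theta H$.}
\end{gathered}
\end{equation}
If $E_{j,-J}$ is not core or $E_{j,J}$ is core, then \eqref{eq:cells} yields $(1-\theta)H<\xi$. This proves \eqref{eq:fail}.

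Suppose the probe succeeds. Take $p$ from (G3), and put $\zeta:=Mw^\gamma$. Then $p-q\in\mathcal P$ and $\|p-q\|_U\le\xi+\zeta$. By \eqref{eq:poly} and $\Lambda\theta\le1$, every $u\in V_j$ satisfies
\[
|(g-q)(u)-(p-q)(u_j)|\le\zeta+\Lambda\theta(\xi+\zeta)\le2\zeta+\Lambda\theta\xi .
\]
Applying \eqref{eq:cells} to the core cell $E_{j,i_j}$ and to the non-core cell $E_{j,i_j+1}$ gives
\[
|(q'-p)(u_j)|=|i_j\theta H-(p-q)(u_j)|\le2\zeta+\Lambda\theta\xi+2\theta H .
\]
Now \eqref{eq:succ} follows from \eqref{eq:poly} and $\|g-p\|_U\le\zeta$.

\medskip\noindent\emph{Step 5: every completed round is accurate.}
Let $\xi_w:=\|g-q_w\|_{U_W}$. We show by induction that
\begin{equation}\label{eq:inv}
\xi_w\le6\Lambda Mw^\gamma+H_w\qquad\text{and}\qquad\xi_w\le31DR .
\end{equation}
For $w=2R$ this follows from (G1), since $H_{2R}\ge5DR$. Assume it for $2w$. By \eqref{eq:fail}, throughout round $w$,
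\begin{equation}\label{eq:H}
H\le\max\{H_w,4\xi_{2w}\}.
\end{equation}
If the round is completed, then \eqref{eq:succ} and the choice of $\theta$ give
\begin{align*}
\xi_w&\le3\Lambda Mw^\gamma+9\Lambda^2\theta\,\xi_{2w}+2\Lambda\theta H_w\\
&\le3\Lambda Mw^\gamma+2^{-2k-3}\big(6\Lambda M\,2^{k+1}w^\gamma+2^{2k+2}H_w\big)+H_w/2
\ \le\ 6\Lambda Mw^\gamma+H_w .
\end{align*}
A completed round has $H_w\le30DR$, and $w^\gamma\le R^\gamma=o(R)$. So $\xi_w\le31DR$ as well.

\medskip\noindent\emph{Step 6: the best round is completed.}
Let $A\ge1$ be a large constant. Let $w_*$ be the smallest dyadic number with
\[
w_*\ge\max\big\{Am^{-1/(D-1)},\ (\log n/n)^{1/((2b+1)\gamma+D-1)}\big\}.
\]
Since $(2b+1)\gamma+D-1\le(k+1)(2b+D)$, \eqref{eq:scales} gives $w_*=O(\varepsilon^{1/(k+1)})=O(R^2)$. In particular $w_*\le R$ and $(w_*/R)^{2k+2}=O(w_*^{k+1})$. Also
\[
S_{w_*}\asymp\Big(\frac{\log n}{n\,w_*^{D-1}}\Big)^{1/(2b+1)}\le w_*^\gamma .
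\]
Hence $H_{w_*}=O(w_*^\gamma)$.

For $w_*\le w\le R$ we have $S_w\le S_{w_*}=o(R)$, so $H_w\le5DR$. By (G1) and \eqref{eq:inv}, each of these rounds starts with $\xi_{2w}\le6DR$. By \eqref{eq:H}, it has $H\le24DR$ throughout. So none of these rounds is stopped by the size of $H$.

Round $w$ has $(R/w)^{D-1}$ successful probes and $O(\log m)$ failed ones. The number of queries needed by the rounds down to $w_*$ is therefore
\[
O\big((R/w_*)^{D-1}+\log^2m\big)=O\big(A^{1-D}mR^{D-1}+\log^2m\big),
\]
with a constant that does not depend on $A$. The chart's budget is $m/(2N)\ge cmR^{D-1}$, and $mR^{D-1}\ge m^{3/4}$. So for $A$ large enough, round $w_*$ is completed.

\medskip\noindent\emph{Step 7: proof of (b).}
Put $h_*:=6\Lambda Mw_*^\gamma+2H_{w_*}$. By Step~6 and \eqref{eq:swap}, $h_*=O(\psi_\gamma(n,m))$.

Let $x=(u,y)\in W\cap(L^+\setminus L^-)$ satisfy $d(x,\partial L)>h_*$. Then $|y-g(u)|>h_*$, and \eqref{eq:inv} gives $|y-q_{w_*}(u)|>H_{w_*}$. So $x$ is decided by some round $w\le w_*$.

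If $y>q_w(u)+H_w$, then \eqref{eq:inv} gives $y-g(u)>-6\Lambda Mw^\gamma\ge-h_*$. This forces $y-g(u)>h_*$, so $x\notin L$ and $x$ is correctly removed. If $y<q_w(u)-H_w$, the symmetric argument shows that $x\in L$, and $x$ is correctly kept. Together with Step~2, this proves
\[
\hL\triangle L\subseteq B(\partial L,h_*).
\]
In particular $\hL\subseteq B(L,h_*)$. If $x\in L\setminus\hL$, take $z\in\partial L$ within $h_*$ of $x$. By \eqref{eq:flat}, the point $z-2h_*\nu(z)$ has $s<-h_*$, so it belongs to $\hL$. Hence $\dH(\hL,L)\le3h_*$.
\end{proof}

\begin{remark}
It is essential that $\hL$ is a region. If $L$ has nonempty interior, every set of at most $m$ points is at Hausdorff distance at least $cm^{-1/D}$ from $L$, by a volume bound. So the core-points of DBSCAN++ cannot satisfy (b), however the $m$ candidates are chosen. Part (a) also holds for $D=1$, with the same proof, if refinement is omitted.
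\end{remark}

\begin{remark}[Piecewise smooth boundaries]\label{rem:local}
Suppose that $\vol B(\partial L,r)=O(r)$, and that $L$ coincides on an open set $\Omega$ with a set satisfying Assumption~\ref{a3}. Then, on each compact subset of $\Omega$, the set $\hL\triangle L$ lies within $O(\psi_\gamma)$ of $\partial L$. Indeed, \eqref{eq:und} still gives $N=O(R^{1-D})$. The rest of Steps 2--7 uses smoothness only within $O(R)$ of the point being classified. Corners therefore affect the accuracy only locally.
\end{remark}

\begin{remark}[Uniformity]\label{rem:unif}
The constant $C$ depends on $f$ only through $\beta$, $\gamma$ and upper bounds on $\kappa$, $M_0$ and $\|f\|_\infty$. The threshold $m_0$ has one further dependence on $f$, which enters through $\liminf\hat\kappa\ge\kappa$. If an upper bound on $\kappa$ is known and replaces $\hat\kappa$ in \eqref{eq:K}, that step is not needed. The theorem then holds uniformly over the classes of the next subsection, with $\beta$ and $\gamma$ still unknown.
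\end{remark}

Balancing the two terms in (b), or applying (b) to a subsample, gives the following.

\begin{corollary}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $n$ be large. With high probability, the error is $O((\log n/n)^{\gamma/((2\beta+1)\gamma+D-1)})$ for every budget
\[
(n/\log n)^{\frac{D-1}{(2\beta+1)\gamma+D-1}}\le m\le n .
\]
Moreover, error $O(n^{-1/(2\beta+D)})$ is reached in sublinear time $O(n')$ by running the algorithm, with budget $n'$, on only
$n'=\lceil n^{1-\frac{(D-1)(1-1/\gamma)}{2\beta+D}}\log n\rceil$ of the samples.
\end{corollary}

\subsection{Matching lower bounds}

Let $\mathcal F$ be the class of continuous densities supported in $[0,1]^D$ with $L\ne\emptyset$, $\|f\|_\infty\le M_0$ and $\kappa\le M_0$, for a given $\beta$. Let $\mathcal F_\gamma$ consist of those that also satisfy Assumption~\ref{a3}.

\begin{theorem}\label{thm:lower}
Fix $D\ge2$, $\lambda$, $\beta$ and $\gamma$, and let $M_0$ be large enough. There is $c>0$ such that the following holds for all large $m$ and $n$. Let $\hL$ be the output of any randomized procedure that accesses $X$ through at most $m$ adaptive density queries, about arbitrary measurable regions. Then
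\[
\sup_{f\in\mathcal F}\Pr\big(\dH(\hL,L)\ge c\,\psi(n,m)\big)\ge\tfrac12,\qquad
\sup_{f\in\mathcal F_\gamma}\Pr\big(\dH(\hL,L)\ge c\,\psi_\gamma(n,m)\big)\ge\tfrac12 .
\]
The terms in $n$ are lower bounds for all estimators. If each query returns the full count $|X\cap E|$, the bounds hold with $m\log_2(n+1)$ in place of $m$.
\end{theorem}

\begin{proof}
Let $z_0$ be the center of the unit cube. Fix $r_0\le1/10$ with $\lambda\vol B(z_0,4r_0)\le1/2$. For small $w$ we construct a number $\delta$ and compact sets $L_\omega$, $\omega\in\{0,1\}^T$, lying between $B(z_0,r_0)$ and $B(z_0,3r_0)$.

For $\mathcal F$, put $\delta:=w$. Choose $T\asymp w^{-D}$ points $z_j$ that are $4w$-separated and satisfy $2r_0\le|z_j-z_0|\le5r_0/2$. Set
\[
L_\omega:=B(z_0,r_0)\cup\{z_1,\dots,z_T\}\cup\{z_j+\delta e_1:\omega_j=1\}.
\]

For $\mathcal F_\gamma$, put $\delta:=w^\gamma$. Choose $T\asymp w^{1-D}$ points $z_j$ on the sphere $\partial B(z_0,r_0)$ that are $4w$-separated. Let $\phi_0$ be a smooth function, constant outside a bounded set, that has the sign of $|x-z_0|-r_0$ and equals it near the sphere. Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$. Set
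\[
L_\omega:=\Big\{x:\phi_0(x)-\delta\sum_j\omega_j\,\chi\big((x-z_j)/w\big)\le0\Big\}.
\]
The perturbation has $C^\gamma$ norm $O(1)$ and gradient $O(w^{\gamma-1})$. So Assumption~\ref{a3} holds for small $w$.

In both cases $L_0\subseteq L_\omega\subseteq B(L_0,\delta)$. Also $\dH(L_\omega,L_{\omega'})\ge\delta$ for $\omega\ne\omega'$. To see this, take $j$ with $\omega_j\ne\omega'_j$ and consider the point $z_j+\delta e_1$, respectively $z_j+\delta(z_j-z_0)/r_0$.

Let $\pi$ be a fixed continuous density supported in $B(z_0,r_0)$. Define
\[
d_\omega(x):=\min\{d(x,L_0),\,2d(x,L_\omega)\},\qquad
f_\omega:=\lambda\big(1-(d_\omega/r_0)^\beta\big)_++\mu_\omega\pi,
\]
where $\mu_\omega\in[1/2,1]$ makes the integral equal to $1$. We have $d(x,L_\omega)\le d_\omega(x)\le2d(x,L_\omega)$. So $f_\omega$ has level-set $L_\omega$, and it belongs to the required class when $M_0$ is large. It suffices to prove each of the two terms separately.

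\emph{The term in $m$.} Choose $w$ so that $m+1\le T=O(m)$. Then $\delta\asymp m^{-1/D}$ for $\mathcal F$, and $\delta\asymp m^{-\gamma/(D-1)}$ for $\mathcal F_\gamma$. Once its random seed is fixed, the procedure has at most $2^m$ possible outputs. Each output is at distance less than $\delta/2$ from at most one $L_\omega$. For uniformly random $\omega$, the error is therefore below $\delta/2$ with probability at most $2^{m-T}\le1/2$. With full counts there are at most $(n+1)^m$ outputs, and the argument is the same.

\emph{The term in $n$.} Let $\omega$ have a single nonzero entry. If $d_\omega(x)\ne d_0(x)$, then
\[
2d(x,L_\omega)<d(x,L_0)\le d(x,L_\omega)+\delta .
\]
So $d(x,L_0)<2\delta$ and $x\in B(L_\omega\setminus L_0,\delta)$. These points form a set of volume $O(w^{D-1}\delta)$. On this set $f_0\ge\lambda/2$, and the first summands of $f_\omega$ and $f_0$ differ by $O(\delta^\beta)$. Consequently $|\mu_\omega-\mu_0|=O(w^{D-1}\delta^{\beta+1})$. Since $f_0\ge\lambda$ on the support of $\pi$,
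\[
\mathrm{KL}(f_\omega\|f_0)\le\int\frac{(f_\omega-f_0)^2}{f_0}=O(w^{D-1}\delta^{2\beta+1}).
\]
Take $w=c'(\log n/n)^{1/((2\beta+1)\gamma+D-1)}$, reading $\gamma=1$ for $\mathcal F$. For small $c'$ and large $n$, we get $n\,\mathrm{KL}(f_\omega\|f_0)\le\frac14\log T$ for all $T$ such $\omega$. By Fano's inequality, every test among them errs with average probability at least $3/4-\log2/\log T\ge1/2$. An estimate with error below $\delta/2$ would identify $\omega$, and $\delta$ has the claimed order.
\end{proof}

\subsection{Estimating the connected components}

The graph $G$ turns these bounds into bounds for individual clusters, with no pruning parameter.

\begin{corollary}
Suppose that $L$ has finitely many connected components, as it does under Assumption~\ref{a3}. For $m$ large, on the event of Theorem~\ref{thm:main}, the clusters of Algorithm~\ref{alg:main} correspond bijectively to these components. Each cluster satisfies the Hausdorff bounds of Theorem~\ref{thm:main} with respect to its component.
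\end{corollary}

\begin{proof}
The components $L_j$ are compact, so for large $m$ they are more than $40h$ apart. By \eqref{eq:sand}, each core cube lies in $B(L_j,h)$ for exactly one $j$. No edge of $G$ joins cubes with different $j$.

The cubes that meet $L_j$ are core. They induce a connected subgraph, because $L_j$ is connected and cubes with intersecting closures are adjacent. Every other core cube in $B(L_j,h)$ is adjacent to one of them. So the clusters are the sets $\hL\cap B(L_j,h)$. Since $\dH(\hL,L)\le16h$, nearest points between $\hL$ and $L$ always belong to the same $j$. The bounds therefore hold for each $j$ separately.
\end{proof}

\subsection{Outlier detection}

The samples outside $\hL$ are reported as outliers, and the true outliers are those with $f<\lambda$. By \eqref{eq:sand}, every sample farther than $h=O(\psi(n,m))$ from $L$ is reported. Under Assumption~\ref{a3}, Theorem~\ref{thm:main}(b) confines mistakes of both kinds to $B(\partial L,C\psi_\gamma)$, a set of probability $O(\psi_\gamma)$. The expected fraction of mislabeled samples is then $O(\psi_\gamma(n,m)+1/n)$.

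\section{Conclusion}

We determined, up to constant factors, the Hausdorff accuracy with which a $\beta$-regular level-set can be estimated from $n$ samples and $m$ density queries. It is $\psi(n,m)$ for general level-sets and $\psi_\gamma(n,m)$ for those with a $C^\gamma$ boundary. One self-tuning procedure attains both in linear time. Whether the faster rate can be attained with a running time polynomial in the dimension remains open.

\end{document}
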